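# Contraction Analysis of Odeco Polynomial Systems: A Short Proof of the Distortion Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distortion of a contraction metric controls the overshoot in the estimate that it certifies. For homogeneous polynomial systems with an orthogonally decomposable (odeco) tensor of order $k>2$, Mao, Dong, and Chen determined the infimal distortion of the separable semimetrics that certify a prescribed rate, on connected regions whose modal coordinates are bounded and bounded away from zero. However, their proof passes through a piecewise-defined envelope, which must then be smoothed and extended without losing monotonicity. In this article, we replace that construction by one explicit real-analytic weight, verified by an elementary pointwise inequality. We also give short proofs of the accompanying results on Euclidean semicontraction, lower bounds for arbitrary semimetrics, and polynomial decay on modal cones. The method further shows that the separable infimum is attained, and it yields the infimal distortion over all semimetrics on closed modal boxes with finite sides that avoid the modal hyperplanes.

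## I. Introduction

Contraction theory proves that neighboring trajectories approach one another by exhibiting a metric in which the linearized flow shrinks [1]. Semicontraction asks for this only in selected directions [2]. Returning to Euclidean distances costs a factor governed by the distortion, or condition number, of the metric, which has therefore been used as a design objective [3]. Separable metrics, whose weights each depend on one coordinate, are of particular interest for large systems [4].

Homogeneous polynomial systems with an odeco coefficient tensor [5] form a class in which such questions have exact answers. Chen solved these systems explicitly [6], and Mao, Dong, and Chen developed their contraction theory [7]. The principal result of [7] is the exact analysis in its Section III, stated there as four propositions. At its center is a formula for the infimal distortion of a separable semimetric with a prescribed rate. Under a trajectory-coverage condition, this value is optimal among all semimetrics.

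The proof in [7], which is the only earlier one known to us, constructs the weight itself. It locates the maximizer of a reference weight and forms a multiplier from a running maximum. It then splits this multiplier at the maximizer, checks differentiability at the junction and monotonicity on both pieces, and renormalizes. The result is in general only continuously differentiable, so the proof ends with an appeal to monotonicity-preserving smoothing and extension. The lower bound for nonseparable semimetrics is obtained separately, from the energy of a particular solution of the variational equation.

In this article, we choose the *logarithmic decay rate* of the weight instead. The only constraint on this rate is that it be at least $2g$, for an explicit function $g$. The choice

$$g+\sqrt{g^2+\varepsilon^2}$$

is smooth, satisfies the constraint, and is optimal as $\varepsilon\to0$. No envelope, junction, renormalization, smoothing theorem, or extension is needed. Moreover, one diagonal entry of the contraction inequality supplies both the constraint and the bound for nonseparable semimetrics. Our Propositions 1–4 contain Propositions 1–4 of [7] at full strength, together with the optimality statement under coverage. We do not revisit the non-odeco certificates or the feedback designs of [7].

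The ingredients have precedents. Prescribing an orbital derivative and integrating it is the classical route to converse Lyapunov theorems [8], [9]. The square-root expression is, up to scaling, the Chen–Harker–Kanzow–Smale smoothing of the positive part; see [10]. Our time coordinate comes from the separation of variables in [6], and a rescaled version is used in [7] for polynomial decay. Taking a diagonal entry is the argument that [7] applies to constant semimetrics. No result of these works is assumed in the proofs below.

Section II fixes the definitions, and Section III proves the four propositions. Section IV applies the method to attainment and to nonseparable semimetrics. Section V evaluates two examples, and Section VI concludes.

## II. Preliminaries

We write $y_+=\max\{y,0\}$. The symbol $\preceq$ denotes the semidefinite order, and vector inequalities are entrywise. A function is *smooth* on a nonempty set $\Omega\subseteq\mathbb R^n$ if it is $C^\infty$ on a neighborhood of $\Omega$. For a function of the state, a dot or $d/dt$ denotes the derivative along the vector field. The index $r$ ranges over $1,\dots,R$.

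### A. Odeco Tensors

A symmetric tensor of order $k\ge2$ is *odeco* if $\mathscr A=\sum_{r=1}^R\lambda_r\mathbf u_r^{\circ k}$, with real $\lambda_r\ne0$ and orthonormal $\mathbf u_1,\dots,\mathbf u_R\in\mathbb R^n$. The associated system is

$$\dot{\mathbf x}=\mathscr A\mathbf x^{k-1}=\sum_{r=1}^R\lambda_r(\mathbf u_r^\top\mathbf x)^{k-1}\mathbf u_r. \tag{1}$$

Let $\mathbf J$ be its Jacobian and $\mathbf U=[\mathbf u_1,\dots,\mathbf u_R]$.

### B. Semicontraction and Distortion

**Definition 1.** A *semimetric* on $\Omega$, associated with $\operatorname{span}(\mathbf U)$, is a smooth symmetric matrix function $\mathbf M$ such that

$$\underline c\,\mathbf U\mathbf U^\top\preceq\mathbf M\preceq\overline c\,\mathbf U\mathbf U^\top\quad\text{on }\Omega$$

for some $0<\underline c\le\overline c<\infty$. Its *distortion* is $\overline c/\underline c$ for the best such constants. It *certifies the rate* $\beta>0$ if

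$$\mathbf Q:=\dot{\mathbf M}+\mathbf J^\top\mathbf M+\mathbf M\mathbf J+2\beta\mathbf M\preceq0\quad\text{on }\Omega.$$

The set $\Omega$ need not be forward invariant.

## III. Contraction Analysis of Odeco Systems

We first extract a scalar test from Definition 1. We then use it to solve the distortion problem and to derive the limitations on exponential contraction.

### A. Modal Representation and a Scalar Test

The modal coordinates $z_r=\mathbf u_r^\top\mathbf x$ obey $\dot z_r=\lambda_rz_r^{k-1}$, and the component of $\mathbf x$ orthogonal to $\operatorname{span}(\mathbf U)$ is constant. Differentiating (1) gives

$$\mathbf J=\sum_r d_r\mathbf u_r\mathbf u_r^\top,\qquad d_r=(k-1)\lambda_rz_r^{k-2}.$$

**Lemma 1.** Let $\mathbf M$ be a semimetric and put $\phi_r=\mathbf u_r^\top\mathbf M\mathbf u_r$. If $\mathbf M$ certifies the rate $\beta$, then

$$-\frac{d}{dt}\ln\phi_r\ \ge\ 2(\beta+d_r)\quad\text{on }\Omega,\text{ for all }r. \tag{2}$$

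The converse holds for semimetrics of the form $\mathbf M=\sum_r\phi_r\mathbf u_r\mathbf u_r^\top$.

*Proof.* Since $\mathbf J\mathbf u_r=d_r\mathbf u_r$, we have

$$\mathbf u_r^\top\mathbf Q\mathbf u_r=\dot\phi_r+2(\beta+d_r)\phi_r.$$

As $\phi_r>0$, this entry is nonpositive exactly when (2) holds. For $\mathbf M$ of the stated form, $\mathbf Q=\sum_r(\mathbf u_r^\top\mathbf Q\mathbf u_r)\mathbf u_r\mathbf u_r^\top$. ∎

**Proposition 1.** The semimetric $\mathbf U\mathbf U^\top$ certifies the rate $\beta$ if and only if $d_r\le-\beta$ on $\Omega$ for all $r$. This condition is necessary for any constant semimetric to certify that rate.

*Proof.* Apply Lemma 1 with $\phi_r$ constant. ∎

### B. State-Dependent Semimetrics

In the rest of the article, $k>2$ and $\xi=(k-1)/(k-2)$. Define the *clock* of mode $r$ by

$$\tau_r(s)=-\frac1{(k-2)\lambda_rs^{k-2}},\qquad s\ne0.$$

It maps each of the half-lines $s>0$ and $s<0$ diffeomorphically onto $(0,\infty)$ or $(-\infty,0)$, and $\tau_r'(s)=1/(\lambda_rs^{k-1})$. Hence, wherever $z_r\neq0$,

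$$\frac d{dt}\tau_r(z_r)=1,\qquad d_r=-\frac{\xi}{\tau_r(z_r)}. \tag{3}$$

Whatever the signs of $\lambda_r$ and $z_r$, we therefore have $\beta+d_r=g(\tau_r(z_r))$, where

$$g(\tau)=\beta-\xi/\tau$$

is increasing on each half-line.

Let $S_r=\{\mathbf u_r^\top\mathbf x:\mathbf x\in\Omega\}$, and suppose that $S_r$ lies in an open interval $I_r\subset\mathbb R\setminus\{0\}$. A semimetric is *separable* if

$$\mathbf M=\sum_rm_r(z_r)\mathbf u_r\mathbf u_r^\top$$

with smooth weights $m_r:I_r\to(0,\infty)$. Define the *decay rate* $\rho_r$ of a weight as the derivative of $-\ln m_r$ with respect to the clock, that is,

$$\rho_r(\tau_r(s))=-\lambda_rs^{k-1}\,m_r'(s)/m_r(s).$$

By Lemma 1, a separable semimetric certifies the rate $\beta$ if and only if

$$\rho_r\ge2g\quad\text{on }\tau_r(S_r),\text{ for all }r. \tag{4}$$

The reference weight of [7] is

$$m_{r,\beta}(s)=|s|^{-2(k-1)}\exp\Big(\frac{2\beta}{(k-2)\lambda_rs^{k-2}}\Big).$$

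It is a constant multiple of $|\tau|^{2\xi}e^{-2\beta\tau}$ at $\tau=\tau_r(s)$, so its decay rate is exactly $2g$.

**Proposition 2.** Let $k>2$ and $\beta>0$, and let $S_r\subseteq I_r\subset\mathbb R\setminus\{0\}$ be as above.

(i) A separable semimetric certifies the rate $\beta$ if and only if $m_r=m_{r,\beta}h_r$ for smooth functions $h_r:I_r\to(0,\infty)$ with $\lambda_rs^{k-1}h_r'(s)\le0$ on $S_r$.

(ii) Suppose that the closure of each $S_r$ is a compact interval $[\underline s_r,\overline s_r]\subset I_r$, and let $s_r^+$ be its downstream endpoint for the flow $\dot s=\lambda_rs^{k-1}$. The separable semimetrics that certify the rate $\beta$ have infimal distortion

$$\kappa_\star(\beta)=\max_r\kappa_r,\qquad \kappa_r=\max_{s\in[\underline s_r,\overline s_r]}\frac{m_{r,\beta}(s)}{m_{r,\beta}(s_r^+)}.$$

*Proof.* The quotient $h_r=m_r/m_{r,\beta}$ has decay rate $\rho_r-2g$, so (i) restates (4).

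For (ii), let $[a_r,b_r]=\tau_r([\underline s_r,\overline s_r])$. The clock increases along the flow, so $b_r=\tau_r(s_r^+)$. A weight is recovered from its decay rate by

$$\frac{m_r(s)}{m_r(s_r^+)}=\exp\int_{\tau_r(s)}^{b_r}\rho_r(\tau)\,d\tau. \tag{5}$$

Apply this to $m_{r,\beta}$. Since $g$ is increasing, its positivity set in $[a_r,b_r]$ is empty or an interval ending at $b_r$. Thus

$$\ln\kappa_r=\max_{a_r\le v\le b_r}\int_v^{b_r}2g\,d\tau=\int_{a_r}^{b_r}2g_+\,d\tau. \tag{6}$$

For a certifying separable semimetric, the inequalities $\rho_r\ge2g$ and $\underline c\le m_r\le\overline c$ extend by continuity to the closed ranges. Maximizing (5) over $s\in[\underline s_r,\overline s_r]$ gives $\overline c/\underline c\ge\kappa_r$ for every $r$.

Conversely, let $\varepsilon>0$. Define $m_r$ on all of $I_r$ by (5), with $m_r(s_r^+)=1$ and with $\rho_r$ equal to the real-analytic function $p_\varepsilon=g+\sqrt{g^2+\varepsilon^2}$. This function satisfies

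$$2g_+\le p_\varepsilon\le2g_++\varepsilon. \tag{7}$$

Hence (4) holds, and (5)–(7) give

$$1\le m_r\le\kappa_r\,e^{\varepsilon(b_r-a_r)}\quad\text{on }S_r.$$

Letting $\varepsilon\to0$ proves (ii). ∎

The connectedness of $\Omega$, assumed in [7], was not needed. The monotonicity of $g$ is the concavity property established in [7], which the clock makes visible by inspection. Everything that [7] builds on this property to prove sharpness is replaced by (7). Formula (6) also interprets the answer: $\ln\kappa_r$ is twice the time integral of the amount by which the prescribed rate $\beta$ exceeds the Euclidean rate $-d_r$.

### C. Fundamental Limitations and Polynomial Decay

The test (2) is necessary for every semimetric, so lower bounds follow by integrating it. In the setting of Proposition 2(ii), we say, following [7], that $\Omega$ has *trajectory coverage* if the following holds for each $r$. There is a sequence of solution segments in $\Omega$ whose initial values of $z_r$ tend to the maximizer of $m_{r,\beta}$ on $[\underline s_r,\overline s_r]$, and whose final values of $z_r$ tend to $s_r^+$.

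**Proposition 3.** Let $k>2$, and let $\mathbf M$ be any semimetric, with constants $\underline c,\overline c$, that certifies a rate $\beta>0$ on a set $\Omega$.

(i) If a solution lies in $\Omega$ for $t_0\le t\le t_1$, then for every $r$,

$$\frac{\overline c}{\underline c}\ge\exp\Big(2\int_{t_0}^{t_1}\big(\beta+d_r(\mathbf x(t))\big)\,dt\Big). \tag{8}$$

(ii) Along a solution that exists and lies in $\Omega$ for all $t\ge0$, no coordinate $z_r(t)$ tends to zero. Consequently, the origin is not in $\Omega$.

(iii) Under the hypotheses of Proposition 2(ii) and trajectory coverage, $\overline c/\underline c\ge\kappa_\star(\beta)$. The infimal distortion over all certifying semimetrics is then $\kappa_\star(\beta)$.

*Proof.* Integrating (2) and using $\underline c\le\phi_r\le\overline c$ gives (i).

If $z_r(t)\to0$, then $\beta+d_r\to\beta>0$, so the right side of (8) is unbounded as $t_1\to\infty$. This is impossible. The same argument applies to the zero solution, which proves (ii).

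For (iii), since $m_{r,\beta}$ has decay rate $2g$, the right side of (8) equals $m_{r,\beta}(z_r(t_0))/m_{r,\beta}(z_r(t_1))$. Along the covering segments, this tends to $\kappa_r$. Proposition 2(ii) supplies the matching upper bound. ∎

It remains to describe the decay that replaces exponential contraction near the origin. Here the argument is essentially that of [7], and it can now be read off from (3). Fix signs $\sigma_r\in\{-1,1\}$ with $\lambda_r\sigma_r^k<0$, and put

$$\mathcal O_{\boldsymbol\sigma}=\{\mathbf x:\sigma_rz_r>0\text{ for all }r\},\qquad w_r=|z_r|^{-(k-2)},\qquad c_r=(k-2)|\lambda_r|.$$

Write $\mathbf w$ and $\mathbf c$ for the corresponding vectors. For a real matrix $\mathbf G$ with $R$ columns, let

$$\mathcal C_{\mathbf G}=\{\mathbf x\in\mathcal O_{\boldsymbol\sigma}:\mathbf G\mathbf w(\mathbf x)\ge0\},\qquad \theta_{\mathbf G}=\inf_{\mathbf x\in\mathcal C_{\mathbf G}}\frac{\min_r|z_r|}{\|\mathbf U^\top\mathbf x\|_2}.$$

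**Proposition 4.** Let $k>2$, let $\lambda_r\sigma_r^k<0$ for all $r$, and assume that $\mathcal C_{\mathbf G}\ne\emptyset$.

(i) Forward invariance of $\mathcal C_{\mathbf G}$ is equivalent to $\mathbf G\mathbf c\ge0$.

(ii) Suppose that $\mathbf G\mathbf c\ge0$ and $\theta_{\mathbf G}>0$. Along any solution with $\mathbf x(0)\in\mathcal C_{\mathbf G}$, every solution of $\delta\dot{\mathbf x}=\mathbf J\,\delta\mathbf x$ satisfies

$$\|\mathbf U^\top\delta\mathbf x(t)\|_2\le\big(1+\gamma(t_0)(t-t_0)\big)^{-\xi}\,\|\mathbf U^\top\delta\mathbf x(t_0)\|_2$$

for $0\le t_0\le t$, where $\gamma(t_0)=(\min_rc_r)\,\theta_{\mathbf G}^{k-2}\,\|\mathbf U^\top\mathbf x(t_0)\|_2^{k-2}$. No larger exponent is possible.

*Proof.* On $\mathcal O_{\boldsymbol\sigma}$, the clock $\tau_r(z_r)=w_r/c_r$ ranges over $(0,\infty)$ and advances at unit speed. Hence solutions exist and remain in $\mathcal O_{\boldsymbol\sigma}$ for all $t\ge0$, and

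$$\mathbf G\mathbf w(\mathbf x(t))=\mathbf G\mathbf w(\mathbf x(0))+t\,\mathbf G\mathbf c.$$

For $\mathbf x(0)\in\mathcal C_{\mathbf G}$, this is nonnegative for all $t\geq0$ exactly when $\mathbf G\mathbf c\ge0$, which proves (i).

For (ii), the component $\delta z_r=\mathbf u_r^\top\delta\mathbf x$ obeys $\delta\dot z_r=d_r\delta z_r$. By (3), the product $\tau_r(z_r)^\xi\,\delta z_r$ is constant, so

$$\delta z_r(t)=\Big(1+\frac{t-t_0}{\tau_r(z_r(t_0))}\Big)^{-\xi}\delta z_r(t_0).$$

By (i), $\mathbf x(t_0)\in\mathcal C_{\mathbf G}$. Therefore $1/\tau_r(z_r(t_0))=c_r|z_r(t_0)|^{k-2}\ge\gamma(t_0)$, which gives the bound. For $\delta\mathbf x(t_0)=\mathbf u_r$, the displacement is of exact order $t^{-\xi}$. ∎

This completes the proof of the odeco results of [7].

## IV. Extensions of the Distortion Formula

The decay rate of a weight can be chosen freely subject to (4), and the function that serves as its clock can also be changed. These two freedoms give two results not contained in [7].

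### A. Attainment of the Infimum

**Proposition 5.** Under the hypotheses of Proposition 2(ii), some separable semimetric with smooth weights certifies the rate $\beta$ with distortion exactly $\kappa_\star(\beta)$.

*Proof.* It suffices to find, for each $r$, a weight satisfying (4) with $\max m_r/\min m_r\le\kappa_r$ on $[\underline s_r,\overline s_r]$, and to divide it by its minimum there. If $a_r<b_r$ and $\kappa_r=1$, then $g\le0$ on $[a_r,b_r]$ by (6), and $m_r=1$ works.

Otherwise, there is $\varepsilon>0$ with $2\varepsilon(b_r-a_r)\le\ln\kappa_r$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Use $\rho_r=2g\,\chi(g/\varepsilon)$ in (5). Then $\rho_r\ge2g$ and $-2\varepsilon\le\rho_r\le2g_+$. By (6), the integral of $\rho_r$ over any subinterval of $[a_r,b_r]$ lies in $[-\ln\kappa_r,\ln\kappa_r]$, as required. ∎

### B. Nonseparable Semimetrics on Modal Boxes

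Without trajectory coverage, [7] leaves a gap between the lower bound (8) and $\kappa_\star(\beta)$. On a modal box, the gap can be closed by letting all the weights depend on one common clock.

**Proposition 6.** Let $k>2$, $\beta>0$, and

$$\Omega=\{\mathbf x:\underline s_r\le z_r\le\overline s_r\text{ for all }r\},$$

where each $[\underline s_r,\overline s_r]$ is a compact interval not containing zero. Let $[a_r,b_r]$ be its image under $\tau_r$, and let $T=\min_r(b_r-a_r)$. The infimal distortion over all semimetrics that certify the rate $\beta$ on $\Omega$ is

$$\kappa_{\rm box}(\beta)=\max_r\,\exp\int_{b_r-T}^{b_r}2g_+\,d\tau.$$

*Proof.* A solution with $z_r(0)=s_r^+$ for all $r$ has clocks $b_r+t$, and it lies in $\Omega$ for $-T\le t\le0$. Apply (8) on $[t,0]$ and maximize over $t$, as in (6). This gives the lower bound.

For the upper bound, let $\eta=\varepsilon\ln R$, with $\varepsilon>0$ so small that no interval $[a_r,b_r+\eta]$ contains zero. Consider the usual log-sum-exp smoothing of a maximum,

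$$\psi(\mathbf x)=\varepsilon\ln\sum_{q=1}^R\exp\frac{\tau_q(z_q)-b_q}{\varepsilon}.$$

By (3), $\dot\psi=1$. On $\Omega$ we have $\tau_r(z_r)-b_r\le\psi\le\eta$ for every $r$. Choosing $r$ with $b_r-a_r=T$ shows also that $\psi\ge-T$. The functions

$$\phi_r(\mathbf x)=\exp\int_{b_r+\psi(\mathbf x)}^{b_r+\eta}p_\varepsilon(\tau)\,d\tau$$

are smooth near $\Omega$. By (7) and the monotonicity of $g$ on $[a_r,b_r+\eta]$, they satisfy

$$-\frac d{dt}\ln\phi_r=p_\varepsilon(b_r+\psi)\ge2g(b_r+\psi)\ge2g(\tau_r(z_r))$$

on $\Omega$, as well as

$$0\le\ln\phi_r\le\int_{b_r-T}^{b_r+\eta}(2g_++\varepsilon)\,d\tau.$$

By Lemma 1, $\sum_r\phi_r\mathbf u_r\mathbf u_r^\top$ certifies the rate $\beta$. Letting $\varepsilon\to0$ completes the proof. ∎

A separable weight must compensate for the whole passage of its mode through $[a_r,b_r]$. A general semimetric need only compensate for the last $T$ units of time, because no solution stays in the box for longer.

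## V. Numerical Examples

### A. The Synthetic System of Mao, Dong, and Chen

The example in [7, Sec. VI-A] has $k=3$ and $(\lambda_1,\lambda_2)=(1,-0.7)$. Its initial modal ranges are $[-2.5,-1.5]$ and $[1.5,2.5]$, and its time horizon is $2$. The clock ranges are therefore $[2/5,\,8/3]$ and $[4/7,\,62/21]$. When $2/\beta$ lies in both ranges, (6) gives

$$\kappa_\star(\beta)=\big(e^{y-1}/y\big)^4,\qquad y=31\beta/21.$$

For $\beta=1$, $1.5$, and $2$, this is approximately $1.41$, $5.35$, and $32.4$, in agreement with the values reported there.

### B. A Box on Which Separability Is Costly

Let $k=3$, $R=2$, $\lambda_1=\lambda_2=-1$, and $\beta=1$. Take the box $1/4\le z_1\le1/2$, $1/2\le z_2\le1$. The clock ranges are $[2,4]$ and $[1,2]$, so $T=1$ and

$$\kappa_\star=e^4/16\approx3.41,\qquad \kappa_{\rm box}=81e^2/256\approx2.34.$$

Thus the coverage hypothesis in Proposition 3(iii) cannot be dropped, even for boxes.

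## VI. Conclusion

In this article, we reduced the distortion problem for odeco systems of order $k>2$ to a pointwise constraint on the decay rate of each weight. One explicit rate then proves that the formula of [7] is sharp, and the same scalar test gives the lower bounds for arbitrary semimetrics. Modifying the rate shows that the separable infimum is attained, and modifying the clock solves the nonseparable problem on the modal boxes of Proposition 6. A natural next step is to identify the other regions on which the trajectory bound (8) is sharp.
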